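# Tight Nash Regret and a No-regret Barrier for Regularly Tuned Frank–Wolfe in (Markov) Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang and Yu (2024) proposed a Frank–Wolfe method for (Markov) potential games with bandit feedback, and stated $O(T^{4/5})$ bounds on its Nash regret and on each player's regret. We determine how far tuning can improve the first bound, and we show that the second is false. We study the method with a uniform start, a zero initial estimate, fixed tie-breaking and data-independent *regular* step sizes. These include all constant steps and all power laws $t^{-a}$ with $0\le a\le1$.

Among bounds polynomial in the size of the game, the best Nash regret exponent is exactly $3/4$. A new tuning attains $\widetilde O(T^{3/4})$, also in Markov potential games with finite distribution mismatch. Conversely, for any momentum weights and exploration rate, constant steps incur $\Omega(T^{3/4})$ in one of two fixed $2\times2$ games, and regular steps incur $\Omega(T^{3/4}/\log T)$ in a two-action game with $O(\log T)$ players. These bounds use cost noise shared by the players.

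Finally, suppose that the momentum weights are also regular and that there are at least three players. Then every tuning with worst-case Nash regret $O(T^{5/6})$ has linear regret against oblivious opponents, and so does the original tuning.

## 1 Introduction

A Nash equilibrium is a profile from which no player gains by deviating alone. In a potential game (Monderer and Shapley, 1996), equilibria are the stationary points of a single function. Players who see only their own noisy costs can therefore hope to find one by running a stochastic optimization method independently. Two quantities measure their success. The *Nash regret* sums the equilibrium gaps in self-play. The *regret* compares one player with her best fixed action when the others behave arbitrarily.

Dong et al. (2024) approached both goals with a projection-free method. Each player keeps a moving average of importance-weighted costs, with weight $\rho_t$ on the newest sample. She takes a step of size $\eta_t$ toward the action that looks best and explores with probability $\mu$. Their analysis balances these parameters at $T^{4/5}$. This leaves open whether the exponent belongs to the method or to the analysis.

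General lower bounds for stochastic optimization do not settle this question. The potential is multilinear, and the gradient noise comes from the players' own sampling, so neither can be designed freely. Decreasing steps are a further obstacle, because they let the method move quickly at first and precisely later.

In this work, we show that the exponent of the method under regular schedules is $3/4$. The upper bound uses the fact that Frank–Wolfe samples the actions it moves toward. The lower bound combines a game that punishes large steps with a game that becomes active only after the steps have become small. We also show that small regular steps and regular momentum weights allow oblivious opponents to force linear regret. This refutes both individual-regret theorems of Dong et al. Table 1 summarizes the results. Our lower bounds concern this algorithm, under the conventions of Section 3.2, and not all learners.

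**Table 1.** Worst-case dependence on $T$ in potential games. $N_T$ is the worst-case Nash regret of the tuning. The regret lower bounds use three players. The Nash regret lower bound uses two players for constant steps and $O(\log T)$ players otherwise.

| Method | Nash regret | Regret |
|---|---|---|
| Projected gradient (Dadi et al., 2024) | $\widetilde O(T^{4/5})$ | $\widetilde O(T^{4/5})$ |
| Frank–Wolfe, tuning of Dong et al. | $O(T^{4/5})$ as stated there | $\Omega(T)$ (Theorem 3) |
| Frank–Wolfe, new tuning | $\widetilde O(T^{3/4})$ (Theorem 2) | $\Omega(T)$ (Theorem 3) |
| Frank–Wolfe, any regular tuning | $\widetilde\Omega(T^{3/4})$ (Theorem 1) | $\Omega(\min\{T,(T/N_T)^6\})$ (Theorem 3) |

## 2 Related Works

**Potential games and congestion games.** Cui et al. (2022) introduced Frank–Wolfe with exploration for congestion games and proved Nash regret of order $T^{5/6}$. Panageas et al. (2023) and Dadi et al. (2024) obtained the exponent $4/5$ for both criteria by projected gradient descent, under semi-bandit and bandit feedback respectively. Our counterexamples do not affect those results.

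The idea that identical learners can remain stuck in symmetric play is classical under full information. See Fudenberg and Kreps (1993) for fictitious play and Palaiopanos et al. (2017) for multiplicative weights. We use a version that survives independent bandit sampling.

**Markov potential games.** Independent policy gradient finds an $\epsilon$-equilibrium with $O(\epsilon^{-6})$ episodes (Leonardos et al., 2022), or $\widetilde O(\epsilon^{-4.5})$ with variance reduction (Mao et al., 2022). Our upper bound gives $\widetilde O(\epsilon^{-4})$ with simultaneous updates after every episode. Song et al. (2022) achieve $\widetilde O(\epsilon^{-3})$ when players take turns.

In a discounted model without resets, Etesami (2026a,b) obtains average gaps of $\widetilde O(T^{-1/4})$ with policies frozen during sampling, and $\widetilde O(T^{-1/5})$ with one sample per update. Those bounds hold with high probability and do not involve a mismatch coefficient.

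**Frank–Wolfe and sign methods.** The recursive estimator follows Mokhtari et al. (2020) and Zhang et al. (2020). With two actions, the method is sign descent with momentum and weight decay, a relative of the method analysed by Chen et al. (2024). Our choices of $\eta$ and $\rho$ have the orders used by Cutkosky and Mehta (2020) for noise of bounded variance. Here the variance grows like $1/\mu$, and the new point is that this does not affect the exponent.

Arjevani et al. (2023) proved an $\epsilon^{-4}$ lower bound for smooth stochastic optimization, and Tao et al. (2026) proved lower bounds for sign descent. Both construct the objective and the gradient oracle freely. The $T^{3/4}$ lower bounds of Sinha (2026) and Weibel et al. (2026) concern a different problem, adversarial regret over general convex sets accessed through an oracle.

## 3 Limits of Frank–Wolfe Learning for Potential Games

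### 3.1 Potential Games

There are $n$ players, each with at most $m$ actions. Player $i$ has mean cost $c_i(a)\in[0,1]$. The game is a potential game if some function $\Phi$ satisfies
$$c_i(a_i,a_{-i})-c_i(a_i',a_{-i})=\Phi(a_i,a_{-i})-\Phi(a_i',a_{-i})$$
for all $i,a_i,a_i',a_{-i}$. Both $c_i$ and $\Phi$ extend to mixed profiles by expectation.

**Learning protocol.** In round $t$, the players independently draw $a_i^t\sim y_i^t$. A vector $(C_1^t,\dots,C_n^t)\in[0,1]^n$ is then drawn from a law that depends only on $a^t$ and has means $c_i(a^t)$. Player $i$ sees only $C_i^t$. As in Dong et al., the coordinates are not assumed independent. In particular, the players may share one realized cost.

**Solution concepts.** Let $\mathrm{Gap}(y)=\max_i\,[c_i(y)-\min_a c_i(a,y_{-i})]$. The Nash regret is $\sum_{t\le T}\mathrm{Gap}(y^t)$. Against an *oblivious* sequence of mixed strategies $\pi_{-i}^t$, fixed before play, the regret of player $i$ is
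$$\sum_{t\le T}c_i(y_i^t,\pi_{-i}^t)-\min_a\sum_{t\le T}c_i(a,\pi_{-i}^t).$$

### 3.2 Algorithm and Analysis for Potential Games

Dong et al. leave the initialization and the tie-breaking rule unspecified. We fix them as follows.

> **Algorithm 1** (Dong et al., 2024). Start with $x_i^1$ uniform and $d_i^0=0$. For $t=1,\dots,T$:
> 1. Play $a_i^t\sim y_i^t=(1-\mu)x_i^t+\mu\cdot\mathrm{unif}$.
> 2. Set $\hat g_i^t(a_i^t)=C_i^t/y_i^t(a_i^t)$, and $\hat g_i^t(a)=0$ for the other actions.
> 3. Set $d_i^t=(1-\rho_t)d_i^{t-1}+\rho_t\hat g_i^t$.
> 4. Let $v_i^t$ be the first action minimizing $d_i^t$, and set $x_i^{t+1}=(1-\eta_t)x_i^t+\eta_te_{v_i^t}$.

A *tuning* consists of deterministic numbers $\mu\in[0,1]$, $\eta_t\in(0,1]$ and $\rho_t\in(0,1)$. It is common to all players and may depend on $T,n,m$.

**Definition (Regular schedule).** A sequence $(\eta_t)_{t\le T}$ is *regular* if $\eta_t$ is non-increasing and $t\eta_t$ is non-decreasing.

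Every sequence $A(t+B)^{-a}$ with $A>0$, $B\ge0$ and $0\le a\le1$ is regular, even if $A$ and $B$ depend on $T$. This covers the schedules of Dong et al.

For a given tuning, let $N_T$ be the supremum of the expected Nash regret over $n$-player two-action potential games. Let $R_T$ be the supremum of a player's expected regret over the same games and all oblivious opponents. Throughout, $c>0$ and $T_0$ denote absolute constants, and $c$ may change between occurrences.

**Theorem 1 (Nash regret, lower bound).** *Let $T\ge T_0$, and let $\mu$ and $(\rho_t)$ be arbitrary.*

*(a) If $\eta_t$ is constant and $n\ge2$, then $N_T\ge cT^{3/4}$. One of two fixed $2\times2$ games, padded with inactive players, witnesses the bound.*

*(b) If $(\eta_t)$ is regular and $n\ge\lceil2\log_2T\rceil$, then $N_T\ge cT^{3/4}/\ln T$.*

**Theorem 2 (Nash regret, upper bound).** *Let $T\ge16m^4$ and*
$$\eta_t=T^{-3/4},\qquad\rho_t=T^{-1/2},\qquad\mu=mT^{-1/4}.\tag{1}$$
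*In every potential game, the expected Nash regret of Algorithm 1 is $O\big(n(m+n\ln T)\,T^{3/4}\big)$.*

**Remark.** With regular steps, a guarantee $\mathrm{poly}(n,m,\log T)\,T^\alpha$ is therefore achievable if and only if $\alpha\ge3/4$.

The next theorem concerns a single player running the algorithm.

**Theorem 3 (Regret of one player).** *Let $T\ge T_0$ and $n\ge3$, and let $(\eta_t)$ and $(\rho_t)$ be regular. Then*
$$R_T\ge c\min\{T,\eta_T^{-2}\}\qquad\text{and}\qquad R_T\ge c\min\{T,(T/N_T)^6\}.$$
*In particular, $N_T=O(T^{5/6})$ implies $R_T=\Omega(T)$, and $\max\{N_T,R_T\}\ge cT^{6/7}$ for every such tuning.*

**Remark.** The original tuning has $\eta_T=n^{-1/2}T^{-4/5}$, so its regret is linear. The original proof has two gaps. Its recursion evaluates the new iterate against the opponents of round $t$, while its induction needs the opponents of round $t+1$. Its estimation lemma also requires the opponents to move slowly. Theorem 3 shows that no other regular tuning restores the stated pair of bounds.

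We outline the proofs here and give them in full in Appendix A.

*Proof outline for Theorem 1.* The actions are $0$ and $1$. In the game $\Gamma_0$, each of two players pays her own action. This game punishes heavy exploration and small constant steps.

In the game $\Gamma_1$, two players share the cost
$$C=\begin{cases}U/4&\text{if }a=(0,0),\\ 3UZ/4&\text{if }a=(1,1),\\ 0&\text{otherwise.}\end{cases}$$
Here $U$ has density $3(1-u)^2$ on $[0,1]$, and $Z\sim\mathrm{Bernoulli}(1/9)$ is independent of $U$. The two players always compute the same estimate. They must therefore approach the symmetric equilibrium, which plays action 1 with probability $3/4$. At that point the estimation noise is symmetric, and symmetric noise cannot steadily select action 1 three quarters of the time. This yields the following bound.

**Lemma 1.** *Let $T\ge T_0$ and $\mu\le1/4$, and let $(\eta_t)$ be regular with $\eta_T\ge1/T$. For every $(\rho_t)$, the expected Nash regret in $\Gamma_1$ is at least $cT\eta_T^{1/3}$.*

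For decreasing steps, a third game stays dormant until a rare cost occurs. The players must then cross their strategy sets with small steps, which costs about $1/\eta_T$. The two costs balance at $\eta_T=T^{-3/4}$.

*Proof outline for Theorem 2.* The estimate of a rarely played action can have error of order $\sqrt{\rho/\mu}$. Bounding the whole error vector therefore leads to $T^{4/5}$. Only two coordinates matter, however. The noise at a suitably chosen comparator has almost zero mean. The noise at the selected action is controlled by $1/y_i^t(v_i^t)$, and the update forces $\sum_t1/y_i^t(v_i^t)\le8mT$.

*Proof outline for Theorem 3.* If the estimator forgets quickly, the opponents lure the player with a small advantage and then impose a large cost. If it forgets slowly, they make the estimate oscillate with a period of order $1/\eta_T$. The strategy lags behind and loses a constant per round on average. Sampling noise needs order $\eta_T^{-2}$ rounds to disrupt this pattern.

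## 4 Limits of Frank–Wolfe Learning for Markov Potential Games

**Learning protocol.** There are $S$ states. Each episode starts from a distribution $\nu$, and the players follow stationary policies during it. After each step, the episode stops with probability $\kappa_{s,a}\ge\kappa>0$. Let $H$ be its length, and let $Y_i\le H$ be the total realized cost of player $i$.

**Value function and potential function.** Write $V_i^\pi=\mathbb E^\pi Y_i$. We assume that some $\Phi$ satisfies
$$V_i^{\pi_i,\pi_{-i}}-V_i^{\pi_i',\pi_{-i}}=\Phi(\pi_i,\pi_{-i})-\Phi(\pi_i',\pi_{-i})$$
for all stationary policies. Let $\omega^\pi(s)$ be the expected number of visits to $s$. The mismatch coefficient is
$$D_\infty=\sup_{i,\pi_{-i}}\max_s\ \omega^{\pi_i^*,\pi_{-i}}(s)/\nu(s),$$
where $\pi_i^*$ is a best response to $\pi_{-i}$. Both regrets are defined as before, with values and stationary policies in place of costs and actions.

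**Algorithm.** The Markov algorithm of Dong et al. runs Algorithm 1 for each player and state, once per episode, with the estimate
$$\hat g_{i,s}(a)=\frac{Y_i}{y_i(a\mid s)}\sum_{h=1}^H\mathbf 1\{s^h=s,\ a_i^h=a\}.$$
The denominator is the policy actually played, as unbiasedness requires.

**Theorem 4 (Nash regret for Markov potential games).** *Let $T\ge16m^4$ and $D_\infty<\infty$. With tuning (1), the expected Nash regret is*
$$O\left(D_\infty\,nS\left(\frac m{\kappa^2}+\frac{n\ln T}{\kappa^3}\right)T^{3/4}\right).$$

**Remark.** The tuning uses only $T$ and $m$. When $S=\kappa=1$, the algorithm is Algorithm 1 and $D_\infty=1$. Hence Theorem 1 shows that this exponent is optimal among regular tunings. Likewise, Theorem 3 refutes the individual-regret theorem of Dong et al. for Markov potential games.

## 5 Conclusion

Under regular schedules and our conventions, the Nash regret exponent of this Frank–Wolfe method is $3/4$, and the tunings that come near it have linear regret against oblivious opponents. We do not claim that the trade-off in Theorem 3 is tight. It remains open whether a slower tuning makes both regrets polynomially sublinear. Data-dependent steps, and schedules that stop moving before the horizon, lie outside our lower bounds.

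## Appendix A. Analysis for Potential Games

In the lower bounds, $T$ is sufficiently large, $T'=\lceil T/2\rceil$, $\eta=\eta_T$ and $\rho=\rho_T$. Regularity gives $\eta\le\eta_t\le T\eta/t$, so $\eta_t\le2\eta$ for $t\ge T'$. The same holds for $(\rho_t)$ when it is regular. Unused players have zero cost and no influence on the others.

For a player with two actions, $x_t$ and $y_t$ denote the probabilities of action 1. Note that $y_t$ lies between $x_t$ and $1/2$. Put
$$X_t=\hat g^t(1)-\hat g^t(0),\qquad\Delta_t=d^t(1)-d^t(0),\qquad\tilde v_t=(1-\mu)v_t+\mu/2.$$
The algorithm becomes
$$\Delta_t=(1-\rho_t)\Delta_{t-1}+\rho_tX_t,\qquad v_t=\mathbf 1\{\Delta_t<0\},\qquad y_{t+1}=y_t+\eta_t(\tilde v_t-y_t).\tag{2}$$

### A.1 Proof of Theorem 1

In $\Gamma_0$ we always have $v_t=0$, so
$$\mathrm{Gap}(y^t)=y_t\ge\tfrac12\max\Big\{\mu,\ \prod_{s<t}(1-\eta_s)\Big\}.\tag{3}$$
If $\mu\ge T^{-1/4}$, this proves both parts. Otherwise, if $\eta\ge T^{-3/4}$, Lemma 1 proves both parts. So assume $\mu<T^{-1/4}$ and $\eta<T^{-3/4}$. For constant steps, summing (3) over $t\le T^{3/4}$ proves (a).

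For (b), set
$$k=\lceil2\log_2T\rceil,\qquad b=T\eta<T^{1/4},\qquad s_0=\lceil\sqrt T\rceil,\qquad\Lambda(s,t)=\sum_{r=s}^{t-1}\eta_r.$$

**Case 1: $\Lambda(s_0,T')\le5\ln k$.** Let $\beta=s_0\eta_{s_0}$. Regularity gives $\eta_t\ge\beta/t$ for $t\ge s_0$, so $\beta=O(\ln k/\ln T)$. It also gives $\eta_t\le\beta/t$ for $t\le s_0$. Thus every $\eta_t$ is at most $1/2$, and $\Lambda(1,s_0)=O(\ln k)$.

By monotonicity, $\Lambda(1,T)\le3\Lambda(1,T')=O(\ln k)$. Hence (3) is at least $k^{-O(1)}$ in every round, and $N_T\ge Tk^{-O(1)}\ge T^{3/4}$.

**Case 2: $\Lambda(s_0,T')>5\ln k$.** Let $t_0$ be the largest $t$ with $\Lambda(t,T')\ge\ln k$. Then
$$t_0\ge s_0,\qquad\Lambda(t_0,T')\le\ln k+1,\qquad\Lambda(1,t_0)\ge3\ln k.$$
Consider the $k$-player game $\Gamma_2$ with costs
$$C_i=\tfrac12\mathbf 1\{a_i=0\}\big(Z+\mathbf 1\{a_j=1\text{ for all }j\ne i\}\big),$$
where $Z\sim\mathrm{Bernoulli}(1/t_0)$ is shared and drawn afresh in each round. A potential is
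$$\frac1{2t_0}\sum_i\mathbf 1\{a_i=0\}-\frac12\mathbf 1\{a=(1,\dots,1)\}.$$

*The first cost arrives late.* For an integer $\tau\in[t_0/2,t_0]$, let $\mathcal E_\tau$ be the following event: all costs before round $\tau$ are zero, and in round $\tau$ everyone plays 0 and $Z=1$.

While all past costs are zero, $v_t=0$ and $y_t\le1/2$. The conditional probability of a nonzero cost in the next round is then at most $1/t_0+k2^{1-k}\le2/t_0$.

By monotonicity, $\Lambda(1,\tau)\ge\Lambda(1,t_0)/3\ge\ln k$. On a history of zero costs this gives $y_\tau\le\mu/2+1/(2k)\le1/k$. Therefore
$$\mathbb P(\mathcal E_\tau)\ge(1-2/t_0)^{t_0}\,t_0^{-1}(1-1/k)^k\ge c/t_0.$$
These events are disjoint, so one of them occurs with probability at least $c$. It suffices to bound the Nash regret on each of them.

*The crossing is slow.* On $\mathcal E_\tau$, every player has $d^t(0)>0=d^t(1)$ for all $t\ge\tau$, because action 1 is free and $0<\rho_t<1$. All players therefore have the same iterate, with
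$$1-x_t=(1-x_\tau)\prod_{r=\tau}^{t-1}(1-\eta_r).$$
For $r\ge s_0/2$ we have $\eta_r\le b/r\le1/2$, and $\sum_{r\ge s_0/2}\eta_r^2=O(b^2/s_0)=O(1)$. It follows that
$$ce^{-\Lambda(\tau,t)}\le1-x_t\le e^{-\Lambda(\tau,t)}.$$
Whenever $\Lambda(\tau,t)\ge\ln k$, we get $1-y_t\le2/k$, and so
$$\mathrm{Gap}(y^t)\ge\tfrac12(1-y_t)y_t^{k-1}\ge ce^{-\Lambda(\tau,t)}.\tag{4}$$

Suppose $b\le8\ln k$. Both $\Lambda(\tau,t_0)$ and $\Lambda(T',T)$ are at most $b$. Every $t\in[T',T]$ thus satisfies $\ln k\le\Lambda(\tau,t)\le\ln k+1+2b$. By (4), the Nash regret is at least $Tk^{-O(1)}\ge T^{3/4}$.

Suppose $b>8\ln k$. Then $\Lambda(\lceil T/4\rceil,T')\ge\ln k$, so $\tau\ge T/8$ and $\eta_t\le8\eta$ for $t\ge\tau$. Also $\Lambda(\tau,T)\ge\ln k+2$. At least $1/(8\eta)$ rounds therefore have $\Lambda(\tau,t)\in[\ln k,\ln k+2]$. By (4), they contribute at least $c/(k\eta)\ge cT^{3/4}/\ln T$. ∎

### A.2 Proof of Theorem 2

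Apply Lemma 2 of Section A.5 with one block per player and $g_i(y)=c_i(\cdot,y_{-i})$. Conditions (i) and (ii) hold with $B=1$ and $L=n$. The potential identity gives the derivative in (iii). Changing the players' actions one at a time shows that we may take $F=n$. Finally, $\mathrm{Gap}(y)\le G(y)$. ∎

### A.3 Proof of Theorem 3

In the game $\Gamma_3(\lambda)$, three players share the deterministic cost
$$\lambda a_2(1-a_1)+a_3a_1.$$
Player 1 runs the algorithm. Player 2 charges her action 0 by playing 1, and player 3 charges her action 1 by playing 1. Unless stated otherwise, $\lambda=1$ and both opponents play 0.

Let $C_1$ be a large absolute constant, chosen last. We first dispose of three cases.

- If $\mu>1/4$, always charging action 1 gives regret at least $T/8$.
- If $\eta>1/C_1$, the same opponents give regret at least $y_1=1/2\ge c\eta^{-2}$.
- If $\eta<C_1/T$, charge action 0 from round $T'$ on. Then $1-x_t\ge\frac12(1-2\eta)^T\ge c$ for $t\ge T'$, so the regret is at least $cT$.

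Now assume $\mu\le1/4$ and $C_1/T\le\eta\le1/C_1$. Put $c_0=e^{-7}/4$ and $\lambda_0=c_0/6$. Fix $K$ with $e^{-K}(1/2+1/\lambda_0)\le1/4$.

**Case 1: $\rho\ge K\eta$.** Use $\lambda=\lambda_0$ and $P=\lceil1/\eta\rceil$. Fill $[T',T]$ with as many complete cycles of $3P$ rounds as possible. Action 0 is charged throughout each cycle, and action 1 is charged in its last third.

We claim that $\mathbb Ex_t\ge c_0$ throughout the last third. Over a cycle, $\prod(1-\eta_t)\ge(1-2\eta)^{3P}\ge e^{-7}$. The claim follows if $\mathbb Ex_s\ge1/2$ at some time in the first two thirds.

Otherwise, action 0 has probability at least $1/2$ in each of those rounds. For $t$ in the middle third, let
$$A_t=\sum_s\rho_s\prod_{r=s+1}^t(1-\rho_r)\,\mathbf 1\{a_1^s=0\},$$
where $s$ runs from the start of the cycle to $t$. Then
$$A_t\le1,\qquad d^t(0)\ge\lambda_0A_t,\qquad\mathbb EA_t\ge\tfrac12(1-e^{-K}).$$
Also $\mathbb Ed^t(1)\le e^{-K}$, since this expectation is always at most 1 and action 1 has been free for at least $P$ rounds.

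If $v_t=0$, then $d^t(1)\ge d^t(0)$. Hence $v_t\ge A_t-d^t(1)/\lambda_0$ in all cases, which gives $\mathbb Ev_t\ge1/4$. In the last third, $\mathbb Ex_t\ge e^{-7}P\eta/4\ge c_0$, as claimed.

It follows that $\mathbb Ey_t\ge c_0$ there. Each cycle adds at least $c_0P-3\lambda_0P=c_0P/2$ to the expected regret against action 0. Thus $R_T\ge cT$.

**Case 2: $\rho<K\eta$.** Fix a small absolute constant $\delta$, and take $C_1\ge2\delta^{-8}$. The constants in $O(\cdot)$ below do not depend on $\delta$ or $C_1$. Let $P=\lceil\delta/\eta\rceil$. Let $\ell$ be the largest multiple of $4P$ not exceeding $\min\{T/3,\delta^7\eta^{-2}\}$. Then $\ell$ is at least half of this minimum, and
$$\delta\le P\eta\le2\delta,\qquad\delta P\ge1,\qquad\eta\ell\ge1/\delta.$$

*The opponents.* Let $I=\{T'+1,\dots,T'+\ell\}$. Define a triangle wave with $w_{T'}=0$ and increments $\pm1/2$. In each period it falls for $P$ rounds, rises for $2P$ rounds and falls for $P$ rounds. Put
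$$\gamma_t=(1-\rho_t)\rho_{t-1}/\rho_t,\qquad g_t=w_t-\gamma_tw_{t-1}.$$
Regularity gives $1-\rho_t\le\gamma_t\le t/(t-1)$, so $|\gamma_t-1|=O(\eta)$ for $t>T'$. Hence $g_t=w_t-w_{t-1}+O(\delta)$. In particular, $|g_t|\le1$ and $g_t$ has the sign of the increment.

In round $t\in I$, the opponents charge action 1 with probability $g_t$ if $g_t>0$. If $g_t<0$, they charge action 0 with probability $-g_t$. This sequence is oblivious.

*The estimate follows the wave.* Let $z_t=\Delta_t/\rho_t$, so that $z_{T'}=0$ and $z_t=\gamma_tz_{t-1}+X_t$. Let $\tau$ be the first $t\in I$ with $|z_t-w_t|>\delta P$, or $\infty$ if there is none. Before $\tau$, we have $v_t=\mathbf 1\{w_t<0\}$ whenever $|w_t|>\delta P$. This condition excludes only $O(\delta P)$ rounds per period.

We check that, for $t\le\tau$, the action that may be charged has probability at least $\delta/4$.

- In the first $4P$ rounds of $I$, $x_t\le1/2+16\delta\le3/4$. In the first $P$ rounds, only action 0 is charged.
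- After the first $P$ rounds, at least $P/2$ of the preceding $4P$ rounds have $v_s=1$. Thus $x_t\ge(P/2)\eta(1-2\eta)^{4P}\ge\delta/4$.
- After the first $4P$ rounds, the same argument gives $1-x_t\ge\delta/4$.

For $t\le\tau$, the variable $X_t$ therefore has conditional mean $g_t$ and conditional second moment at most $4/\delta$. The martingale
$$M_t=\sum_{T'<s\le\min(t,\tau)}\rho_s(X_s-g_s)$$
has $\mathbb EM_{T'+\ell}^2\le16\rho^2\ell/\delta$. For $t\le\tau$,
$$\rho_t(z_t-w_t)=\sum_{T'<s\le t}\ \prod_{r=s+1}^t(1-\rho_r)\,(M_s-M_{s-1}).$$
The weights increase in $s$ and lie in $[0,1]$. Summation by parts bounds the absolute value of the right side by $2\max_s|M_s|$. Kolmogorov's maximal inequality now gives
$$\mathbb P(\tau<\infty)\le\frac{64\ell}{\delta^3P^2}\le64\delta^2.\tag{5}$$

*Following the wave is costly.* Suppose $\tau=\infty$. Put $u_t=x_t-1/2$ and $\sigma_t=1-2v_t$, so that
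$$u_{t+1}=u_t-\eta_t(u_t+\sigma_t/2).$$
Within one period, $u_t$ changes by $O(\delta)$ and $\sum\sigma_t=O(\delta P)$. The step $\eta_t$ changes by a factor of at most $1+4P/T'=1+O(\delta)$. Let $h=\sum\eta_t\in[4\delta,16\delta]$ be the total step in the period. The period then maps $u$ to $(1-h)u+O(\delta h)$.

By induction, $|u_t|\le(1-4\delta)^j+O(\delta)$ throughout period $j=0,1,\dots$. Consequently
$$\sum_{t\in I}|u_t|=O(1/\eta+\delta\ell)=O(\delta\ell).$$
Since $w_{T'}=w_{T'+\ell}=0$, summation by parts gives
$$\begin{aligned}\sum_{t\in I}u_tg_t&=\sum_{t\in I}w_t(u_t-\gamma_{t+1}u_{t+1})\\&=\sum_{t\in I}w_t\Big(\tfrac12\eta_t\sigma_t+\eta_tu_t+(1-\gamma_{t+1})u_{t+1}\Big)\\&\ge\eta P\ell\big(\tfrac18-O(\delta)\big)\ \ge\ \delta\ell/16.\end{aligned}$$
Here we used $\sigma_tw_t\ge|w_t|-2\delta P$, the bound $|w_t|\le P/2$, and the fact that $|w_t|$ averages $P/4$.

On $\{\tau<\infty\}$, the same sum is at least $-\ell/2$. Comparing with the uniform strategy shows that the regret is at least $(1-\mu)\sum_{t\in I}u_tg_t$. By (5),
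$$R_T\ge\tfrac34\ell\,(\delta/16-64\delta^2)\ge c\min\{T,\eta^{-2}\}.$$
This proves the first inequality of the theorem.

For the second, we have already shown $R_T\ge cT$ when $\mu>1/4$ or $\eta<1/T$. In all other cases, Lemma 1 gives $\eta^{-2}\ge c(T/N_T)^6$. ∎

### A.4 Proof of Lemma 1

**The players remain identical.** Suppose that both have the same $x$ and $d$. If their actions differ, both estimates are zero. If their actions agree, they see the same cost and form the same estimate. By induction, they share one trajectory of (2).

Since $\mathbb EU=1/4$, the mean costs of actions 0 and 1 against $y$ are $(1-y)/16$ and $y/48$. Their difference has absolute value $|y-3/4|/12$, and the worse action has probability at least $1/4$. Hence
$$\mathrm{Gap}(y^t)\ge|y_t-3/4|/48.\tag{6}$$

**The noise near equilibrium.** Given $y_t=y$, the law $P_y$ of $X_t$ is that of
$$\begin{cases}3U/(4y)&\text{with probability }y^2/9,\\-U/(4(1-y))&\text{with probability }(1-y)^2,\\0&\text{otherwise.}\end{cases}$$
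At $y=3/4$, this is $U$ or $-U$ with probability $1/16$ each. So $P_{3/4}$ is symmetric.

For $y\in[0.7,0.8]$, let $p_y$ be the density of $P_y$ with respect to Lebesgue measure on $[-2,2]$ plus a unit atom at zero. On each side of zero, $\sqrt{p_y(u)}$ has the form $\alpha(y)(1-\beta(y)|u|)_+$ with $\alpha,\beta$ smooth. The mass at zero is smooth and positive. Thus $\sqrt{p_y(u)}$ is Lipschitz in $y$, uniformly in $u$. For an absolute constant $C_0$,
$$\int\sqrt{p_yp_{3/4}}=1-\frac12\int\big(\sqrt{p_y}-\sqrt{p_{3/4}}\big)^2\ge1-C_0(y-3/4)^2.\tag{7}$$

**Blocks.** Let $\epsilon=\theta\eta^{1/3}$ and $W=\lceil100\epsilon/\eta\rceil$, where $\theta\le0.01$ is a small absolute constant. Fix a block of $3W$ rounds in $[T',T]$ starting at $t_0$, and condition on the history before it. Let $I_1$ and $I_2$ be its first two thirds.

Let $\tau$ be the first $t\ge t_0$ with $|y_t-3/4|>\epsilon$, and let $\mathcal E=\{\tau\le t_0+2W\}$. We show that $\mathbb P(\mathcal E)\ge0.05$.

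**Escape under symmetric noise.** Let $\mathbb Q$ be the law under which the $X_t$, $t\in I_1\cup I_2$, are independent with law $P_{3/4}$ and drive (2). For $s<t$, the variable $\Delta_t$ is a nonnegative multiple of $\Delta_s$ plus a symmetric variable independent of the history through $s$. Lévy's reflection argument, applied at the first $s\in I_1$ with $\Delta_s\ge0$, gives
$$\mathbb Q(\exists s\in I_1:\Delta_s\ge0)\le2\,\mathbb Q(\Delta_t\ge0)\qquad(t\in I_2).$$

Suppose that $\mathbb Q(\Delta_t\ge0)\le0.45$ for some $t\in I_2$. With probability at least $0.1$, we then have $\tilde v_s=1-\mu/2\ge7/8$ throughout $I_1$. If $\mathcal E$ also failed, then $y_s\le0.76$ there, and $y$ would rise by at least $0.1W\eta>2\epsilon$. This contradicts the failure of $\mathcal E$.

Otherwise, $\mathbb E_{\mathbb Q}\tilde v_t\le0.55$ for all $t\in I_2$. By Markov's inequality, the $\eta_t$-weighted average of $\tilde v_t$ over $I_2$ is below $0.7$ with probability at least $0.2$. If $\mathcal E$ also failed, then $y_t\ge0.74$ there, and $y$ would fall by at least $0.04W\eta>2\epsilon$. This is again a contradiction.

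In both cases, $\mathbb Q(\mathcal E)\ge0.1$.

**Escape under the true noise.** Let $\mathbb P'$ draw $X_t$ from $P_{y_t}$ for $t<\tau$, and from $P_{3/4}$ afterwards. Then $\mathbb P'(\mathcal E)=\mathbb P(\mathcal E)$. Integrate out the $2W$ variables from last to first and apply (7). This shows that the Hellinger affinity $A$ of $\mathbb P'$ and $\mathbb Q$ is at least $(1-C_0\epsilon^2)^{2W}$. Therefore
$$\mathrm{TV}(\mathbb P',\mathbb Q)^2\le1-A^2\le4C_0W\epsilon^2\le4C_0(100\theta^3+\theta^2).$$
Choose $\theta$ so that the total variation is at most $0.05$. Then $\mathbb P(\mathcal E)\ge0.05$.

**Summing over blocks.** Each round moves $y_t$ by at most $2\eta$. On $\mathcal E$, we thus have $|y_t-3/4|\ge\epsilon/2$ in the $\lfloor\epsilon/(4\eta)\rfloor+1\ge W/400$ rounds starting at $\tau$. All of these lie in the block. By (6), the block contributes at least $cW\epsilon$ in expectation.

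Since $\eta\ge1/T$, we have $W\le T^{2/3}+1$. There are therefore at least $T/(12W)$ disjoint blocks, and their total is at least $cT\eta^{1/3}$. ∎

### A.5 Auxiliary Lemma

Consider the updates of Algorithm 1 on $J$ simplices, called blocks, each with at most $m$ actions and with nonnegative estimates $\hat g_j^t$. Let $\|y-y'\|=\max_j\frac12\|y_j-y_j'\|_1$. Let $\mathbb E_t$ denote expectation given the history before round $t$.

**Lemma 2.** *Suppose that maps $g_j$ and a continuously differentiable function $\Phi$ satisfy:*

*(i) $\mathbb E_t\hat g_j^t=g_j(y^t)$ and $\mathbb E_t[\hat g_j^t(a)^2]\le B^2/y_j^t(a)$;*

*(ii) $0\le g_j\le B$ and $\|g_j(y)-g_j(y')\|_\infty\le L\|y-y'\|$;*

*(iii) $\max\Phi-\min\Phi\le F$, and the derivative of $\Phi$ at $y$ along $y'-y$ is $\sum_j\langle g_j(y),y_j'-y_j\rangle$.*

*Let $G(y)=\sum_j[\langle g_j(y),y_j\rangle-\min_ag_j(y)(a)]$. With tuning (1) and $T\ge16m^4$,*
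$$\mathbb E\sum_{t\le T}G(y^t)=O\Big(\big(F+J(mB+L\ln T)\big)T^{3/4}\Big).$$

*Proof.* Write $g_j^t=g_j(y^t)$. The tuning gives $\mu\le1/2$, $\|y^{t+1}-y^t\|\le\eta$ and $y_j^t(a)\ge\mu/m=\eta/\rho$. By (ii) and (iii),
$$\Phi(y^{t+1})-\Phi(y^t)\le\eta\sum_j\big[g_j^t(v_j^t)+\mu B-\langle g_j^t,y_j^t\rangle\big]+JL\eta^2.$$
Rearranging and summing gives
$$\sum_tG(y^t)\le\frac F\eta+JT(\mu B+L\eta)+\sum_{j,t}\big[g_j^t(v_j^t)-\min_ag_j^t(a)\big].\tag{8}$$

Fix a block and drop its index. Write $d^t=g^t+b^t+\xi^t$, where
$$\xi^t=\rho\sum_{s\le t}(1-\rho)^{t-s}(\hat g^s-g^s).$$
Since $\|g^s-g^t\|_\infty\le L\eta(t-s)$, the bias satisfies $\|b^t\|_\infty\le B(1-\rho)^t+L\eta/\rho$.

Let $W=\lceil\rho^{-1}\ln T\rceil$ and $r=\max\{1,t-W\}$. Let $a_t^*$ be the first minimizer of $g^r$. Since $d^t(v^t)\le d^t(a_t^*)$,
$$g^t(v^t)-\min_ag^t(a)\le2L\eta W+2\|b^t\|_\infty+\xi^t(a_t^*)+|\xi^t(v^t)|.\tag{9}$$

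*Noise at the comparator.* The action $a_t^*$ is determined before round $r$, so the terms of $\xi^t(a_t^*)$ with $s\ge r$ have mean zero. For $s<r$, we have $\hat g^s(a_t^*)-g^s(a_t^*)\le\sum_a\hat g^s(a)$, whose mean is at most $mB$. These terms have total weight at most $(1-\rho)^W\le1/T$. Thus
$$\mathbb E\,\xi^t(a_t^*)\le mB/T.\tag{10}$$

*Noise at the selected action.* Let $\Xi_t=\sum_ay^t(a)\xi^t(a)^2$, with $\Xi_0=0$. We have $y^t(a)\le y^{t-1}(a)+\eta\le(1+\rho)y^{t-1}(a)$. By (i),
$$\mathbb E_t\Xi_t\le(1-\rho)^2(1+\rho)\Xi_{t-1}+\rho^2mB^2\le(1-\rho)\Xi_{t-1}+\rho^2mB^2.$$
Hence $\mathbb E\,\Xi_t\le\rho mB^2$.

Next let $\Psi_t=\sum_a\ln y^t(a)$. Every action satisfies $y^{t+1}(a)\ge(1-\eta)y^t(a)$, and the selected action satisfies $y^{t+1}(v^t)\ge(1-\eta)(y^t(v^t)+\eta/2)$. Since $\eta/y^t(v^t)\le1$,
$$\Psi_{t+1}-\Psi_t\ge-2m\eta+\frac{\eta}{4y^t(v^t)}.$$
The uniform distribution maximizes $\sum_a\ln y(a)$, so $\Psi_{T+1}\le\Psi_1$. Therefore $\sum_t1/y^t(v^t)\le8mT$ on every sample path. By the Cauchy–Schwarz inequality,
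$$\mathbb E\sum_t|\xi^t(v^t)|\le\Big(\mathbb E\sum_t\Xi_t\Big)^{1/2}(8mT)^{1/2}\le3mB\sqrt\rho\,T.\tag{11}$$

By (9)–(11), each block contributes $O((mB+L\ln T)T^{3/4})$ in expectation to the last sum in (8). The other terms of (8) are within the claimed bound. ∎

## Appendix B. Analysis for Markov Potential Games

### B.1 Proof of Theorem 4

We verify the conditions of Lemma 2 for the $J=nS$ blocks $(i,s)$.

Generate the stopping decisions from independent uniform variables $U_h$, stopping at step $h$ when $U_h\le\kappa_{s^h,a^h}$. Under any policies, $H\le\bar H:=\min\{h:U_h\le\kappa\}$. This geometric variable satisfies $\mathbb E\bar H^p\le p!/\kappa^p$.

**Moments.** Let $\mathbb E^{h,a}$ refer to play according to $y$, except that player $i$ is forced to play $a$ at step $h$. Cancelling the importance weight shows that the mean of the estimate is
$$g_{i,s}(y)(a)=\sum_{h\ge1}\mathbb E^{h,a}\big[Y_i\,\mathbf 1\{h\le H,\ s^h=s\}\big]\le\mathbb E\bar H^2.\tag{12}$$
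A sum of $H$ indicators has square at most $H$ times the sum. The same cancellation therefore gives
$$\mathbb E\big[\hat g_{i,s}(a)^2\big]\le\frac{\mathbb E\bar H^4}{y_i(a\mid s)}.$$
We may thus take $B=5/\kappa^2$.

**Lipschitz continuity.** Couple the forced episodes under $y$ and $y'$, using the same $U_h$ and maximal couplings of the actions. Given $\bar H$, they differ with probability at most $n\bar H\|y-y'\|$. At most $\bar H$ terms in (12) are nonzero, and each is at most $\bar H$. So (ii) holds with $L=6n/\kappa^3$.

**The potential.** Let $Q_i^y(s,a)$ be the expected remaining cost when player $i$ plays $a$ in state $s$ and play otherwise follows $y$. In (12), split $Y_i$ into the costs before step $h$ and the costs from step $h$ on. This shows that $g_{i,s}(y)(a)$ equals $\omega^y(s)Q_i^y(s,a)$ plus a term independent of $a$.

The performance difference identity (Kakade and Langford, 2002), obtained by telescoping values along an episode, states that
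$$V_i^{\pi_i,y_{-i}}-V_i^y=\sum_s\omega^{\pi_i,y_{-i}}(s)\,\big\langle\pi_i(\cdot\mid s)-y_i(\cdot\mid s),\ Q_i^y(s,\cdot)\big\rangle.\tag{13}$$
Changing the players' policies one at a time expresses $\Phi$, up to a constant, as a sum of $n$ differences of values. Values lie in $[0,1/\kappa]$ and are smooth because $\kappa>0$. Hence $\Phi$ is smooth, and we may take $F=n/\kappa$. Letting $\pi_i\to y_i$ in (13) identifies its partial derivatives and proves (iii).

**From stationarity to equilibrium.** Apply (13) to a best response $\pi_i^*$, and use $\omega^{\pi_i^*,y_{-i}}(s)\le D_\infty\nu(s)\le D_\infty\omega^y(s)$. This gives
$$V_i^y-V_i^{\pi_i^*,y_{-i}}\le D_\infty\sum_s\omega^y(s)\Big[\big\langle y_i(\cdot\mid s),Q_i^y(s,\cdot)\big\rangle-\min_aQ_i^y(s,a)\Big]\le D_\infty G(y).$$
Lemma 2, with the values of $J,B,L,F$ above, completes the proof. ∎
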